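# Strong Worst-case Upper Bounds Below $2^n$ for Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) is a classical family of algorithms for planning in Markov Decision Problems (MDPs). We study its *strong worst-case* complexity, seeking bounds that hold on every run and involve only the number of states $n$ and the number of actions $k$. Gupta and Kalyanakrishnan [2017] designed a PI algorithm that takes $k^{0.7207n}$ iterations, and a non-PI algorithm that runs in $\text{poly}(n,k)\cdot k^{0.6834n}$ time. In both bounds the base of the exponential grows with $k$. We show that it need not. We give a deterministic PI algorithm that takes at most $\left(\frac{2k}{k+1}\right)^{n+o(n)}$ iterations whenever $k=n^{o(1)}$, and $2^{O(n)}$ iterations whenever $k$ is polynomial in $n$. Its running time obeys the same bounds. For $k=2$ the base is $4/3$, against $1.6479$ for Batch-Switching PI and $1.6059$ for the Fibonacci Seesaw. The algorithm observes only which actions are improving, and so it applies to every Acyclic Unique Sink Orientation of a cube or grid.

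## 1 Introduction

An MDP [Puterman, 1994] models an agent whose actions earn rewards and move it, stochastically, from state to state. The *planning* problem asks for a policy that maximises long-term reward. PI [Howard, 1960] solves this problem by repeatedly evaluating its current policy and switching to actions that the evaluation shows to be improving. Variants of PI differ in their *switching rule*.

We count arithmetic operations at unit cost, so that a policy can be evaluated in $\text{poly}(n,k)$ time. Since PI never repeats a policy, it takes fewer than $k^n$ iterations. How much better can a deterministic rule do, regardless of the discount factor and the other numbers in the MDP? The published guarantees that we know of all have the form $k^{\Theta(n)}$. Randomised rules do far better, because a random sample is unlikely to be among the worst candidates available.

We construct a deterministic substitute for such a sample. It costs a factor of about $2k/(k+1)$ for each state whose action it fixes, and this factor becomes the base of our bound.

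Section 2 places the result among earlier ones. Section 3 isolates the properties of MDPs that we use. Section 4 presents the substitute for sampling, the algorithm, and its analysis. Section 5 discusses what remains open.

## 2 Related Work and Contribution

Mansour and Singh [1999] bounded Howard's PI by $O(k^n/n)$ iterations. For $k=2$, Batch-Switching PI [Kalyanakrishnan *et al.*, 2016] takes at most $1.6479^n$ iterations. The Fibonacci Seesaw [Szabó and Welzl, 2001], which is not a PI algorithm, takes $O(1.6059^n)$ policy evaluations. Our closest predecessors, Gupta and Kalyanakrishnan [2017], lift both algorithms to general $k$ by recursively halving the action sets. This raises each bound to the power $\log_2 k$. Table 1 compares these results with ours, which are stated in full in Theorem 9.

Table 1: Strong worst-case bounds for deterministic algorithms based on policy evaluation. Polynomial factors are omitted.

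| $k$ | Earlier, PI | Earlier, non-PI | This paper, PI |
|---|---|---|---|
| $2$ | $1.6479^n$ | $1.6059^n$ | $(4/3)^{n+o(n)}$ |
| $4$ | $2.716^n$ | $2.579^n$ | $(8/5)^{n+o(n)}$ |
| $n^{o(1)}$ | $k^{0.7207n}$ | $k^{0.6834n}$ | $(2k/(k+1))^{n+o(n)}$ |
| $n^{O(1)}$ | $k^{0.7207n}$ | $k^{0.6834n}$ | $2^{O(n)}$ |

Our interest is in large $n$. For few states and many actions, deterministic linear programming takes $n^{n/2+o(n)}\cdot k$ time [Chan, 2018], and Barba *et al.* [2016] give efficient deterministic algorithms for two-dimensional grids. Bounds polynomial in $n$ and $k$ are known if the discount factor is fixed [Ye, 2011] or the transitions are deterministic [Post and Ye, 2013]. On the other hand, Howard's PI can take exponentially many iterations even when $k=2$ [Zhong and Ye, 2026].

Subexponential *expected* bounds originate with Kalai [1992] and Matoušek *et al.* [1996]. Zwick [2026] shows that a simple randomised PI rule takes $\exp(O(\sqrt{n\log k}))$ expected iterations. Our bound does not compete with these. Its merit is that it holds on every run.

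We borrow several ideas. Our recursion is modelled on that of Kalai [1992], which explores until many facets have been seen and then solves a random one. Lemma 3 is a form of the inherited orientations of Szabó and Welzl [2001] and the recursive orientations of Gupta and Kalyanakrishnan [2017]. The entropy argument in Lemma 6 adapts the pinning lemma [Montanari, 2008; Raghavendra and Tan, 2012], and is close in spirit to the decomposition of distributions into near-product measures by Austin [2020]. Hitting sets for boxes are a standard tool of derandomisation [Linial *et al.*, 1997]. Our contribution is to show that a short list of subproblems, chosen with no knowledge of their values, can replace the random choice, and to design a recursion that exploits such lists.

## 3 MDPs and Ranked Grids

### 3.1 Definitions and Properties

**Grid.** Let the states be $1,\dots,n$, and let state $i$ have a nonempty set $A_i$ of at most $k$ actions. The *grid* $\Pi=\prod_i A_i$ is the set of policies. A *subgrid* is a product of nonempty subsets of the $A_i$. A state is *free* in a subgrid if it has at least two actions there. To *freeze* a state is to leave it only one action.

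**Definition 1 (Ranked grid).** *Let $f:\Pi\to\mathbb R$ be injective. Action $a$ is* improving *for $\pi$ at state $i$ if replacing $\pi(i)$ by $a$ increases $f$. We call $(\Pi,f)$ a* ranked grid *if the following hold for all policies $\pi\ne\pi'$.*

*(R1) If $\pi'(i)$ is improving for $\pi$ at every state $i$ where they differ, then $f(\pi')>f(\pi)$.*

*(R2) If $\pi'(i)$ is improving for $\pi$ at no state $i$ where they differ, then $f(\pi')<f(\pi)$.*

Every subgrid of a ranked grid is a ranked grid. By (R2), a policy is the best in a subgrid exactly when it has no improving action in that subgrid.

**Switching rule.** Our rules start from an arbitrary policy. They see only the policies visited so far and their improving actions. In each iteration they switch one state to an improving action.

**AUSO.** Join two policies by an edge if they differ at one state. An acyclic orientation of these edges is an Acyclic Unique Sink Orientation (AUSO) if every subgrid has exactly one sink [Gärtner *et al.*, 2008].

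Any topological numbering $f$ of an AUSO gives a ranked grid. Indeed, two policies $\pi,\pi'$ span a cube, which has a unique sink and also a unique source [Szabó and Welzl, 2001]. By acyclicity, every vertex of this cube is reachable from the source and can reach the sink. The hypothesis of (R1) makes $\pi$ the source, and that of (R2) makes it the sink.

### 3.2 $k$-action MDPs Induce Ranked Grids

Consider an MDP with rewards $R(i,a)$, transition probabilities $P(i,a,j)$, and discount factor $\gamma\in[0,1)$. The values and action values of a policy $\pi$ are defined by

$$V^\pi(i)=Q^\pi(i,\pi(i)),\qquad Q^\pi(i,a)=R(i,a)+\gamma\sum_j P(i,a,j)V^\pi(j).$$

Number the actions at each state. Call $a$ *attractive* for $\pi$ at $i$ if $Q^\pi(i,a)>V^\pi(i)$, or if $Q^\pi(i,a)=V^\pi(i)$ and $a>\pi(i)$. The second clause is our tie-breaking convention.

**Lemma 2.** *Every MDP induces a ranked grid whose improving actions are the attractive ones, and whose best policy is optimal.*

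*Proof.* Let $f$ order the policies lexicographically by $\left(\sum_i V^\pi(i),\sum_i\pi(i)\right)$, with remaining ties broken arbitrarily. For $\pi'\ne\pi$, put $\Delta(i)=Q^\pi(i,\pi'(i))-V^\pi(i)$. If $P_{\pi'}$ is the transition matrix of $\pi'$, then

$$V^{\pi'}-V^\pi=\sum_{t\ge0}\gamma^tP_{\pi'}^t\Delta .$$

Suppose all changed actions are attractive, so that $\Delta\ge0$. If $\Delta\neq0$, the sum of the values increases. If $\Delta=0$, that sum is unchanged and the sum of the action numbers increases. Either way $f(\pi')>f(\pi)$. Symmetrically, $f(\pi')<f(\pi)$ if no changed action is attractive.

Applied to single changes, these facts show that attractive and improving actions coincide. Hence they are (R1) and (R2). The best policy maximises $\sum_iV^\pi(i)$. It is optimal because some policy maximises all the values at once [Puterman, 1994]. □

### 3.3 Operations on Ranked Grids

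Partition each $A_i$ into nonempty *groups*. A *cell* is a subgrid formed by choosing one group per state. The cells themselves form a grid, with groups as actions. Rank each cell by its best policy.

**Lemma 3.** *The cells form a ranked grid. A group is improving for a cell $C$ if and only if it contains an improving action for the best policy of $C$.*

*Proof.* Let $\pi$ be the best policy of $C$, and let $C'\ne C$ be a cell. Suppose that at every state where the cells differ, the group of $C'$ contains an improving action for $\pi$. Switching to these actions gives a policy in $C'$, which is better than $\pi$ by (R1).

Suppose instead that none of these groups contains an improving action. The groups shared with $C$ contain none either. By (R2), every policy in $C'$ is worse than $\pi$.

For cells differing at one state, these two facts give the stated criterion. In general they then give (R1) and (R2). □

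**Nesting.** Lemma 3 lets us run one rule on the grid of cells, while a second rule finds the best policy of each cell visited. When the first rule picks a group, we switch to an improving action in it. If the first rule visits at most $N_1$ cells and the second at most $N_2$ policies per cell, the combination visits at most $N_1N_2$ policies.

**Assignments.** An *assignment* $x$ specifies actions on a set of states. Let $F(x)$ be the largest value of $f$ over the policies that extend $x$. Distinct assignments on the same set have distinct values of $F$. The assignments on a set $U$ are the cells obtained by using singleton groups on $U$ and a single group elsewhere.

For an assignment $x$ on $U$ and a state $i\in U$, define

$$O_i(x)=\{a\in A_i: F(x[i\to a])\ge F(x)\},$$

where $x[i\to a]$ is $x$ with its action at $i$ replaced by $a$.

**Lemma 4.** *Let $z$ be an assignment on a subset of $U$, with $z(i)\in O_i(x)$ wherever $z$ is defined. Then $F(z)\ge F(x)$.*

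*Proof.* Overwrite $x$ with $z$ to obtain $x'$. Property (R1) for cells gives $F(x')\ge F(x)$. Also $F(z)\ge F(x')$, since $x'$ extends $z$. □

**Surpassing.** PI may be unable to move to a policy that extends a given assignment $z$. It can still *surpass* $z$, by repeating the following two steps.

1. Freeze the states of $z$ at their current actions, and move to the best policy of the resulting subgrid.
2. If some $z(i)$ is improving at $i$, switch to it. Otherwise stop.

**Lemma 5.** *If $z$ is defined on $r$ states, surpassing $z$ solves at most $r+1$ subgrids and makes at most $r$ other switches. It ends at a policy $\pi$ with $f(\pi)\ge F(z)$.*

*Proof.* Each switch in step 2 creates an agreement with $z$ that is never undone. At the end, $\pi$ is the best policy of its cell and no action of $z$ is improving. Either this cell is $z$, or (R2) for cells gives $F(z)<f(\pi)$. □

## 4 Pattern-Counting Policy Iteration

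Our algorithm, Pattern-Counting PI (PCPI), records the assignments that its policies induce on small blocks of states. Once it has recorded many on one block, it surpasses a short list of assignments. This guarantees that a good fraction of the recorded ones never occur again.

Put $\theta=\frac{k+1}{2k}$ and $c=1/\theta$. Until Theorem 9, assume that $k\geq 2$ and that $q\ge12$ is an integer satisfying

$$k^{45q^3}\le n^{1/4}.\tag{1}$$

Define

$$\varepsilon=1/q,\qquad m_0=q^3\lceil\ln n\rceil,\qquad G=\lceil32q^3\ln k\rceil,\qquad h=4^Gm_0 .$$

By (1), we have $\ln n\geq 8$, $q^3\le\ln n$, and $k\le n^{1/4}$. Also $4^G\le k^{45q^3}\le n^{1/4}$, so $h=O(n^{1/4}\log^2n)$. All constants hidden by $O(\cdot)$ are absolute unless stated otherwise.

### 4.1 A Deterministic Substitute for Sampling

**Lemma 6.** *Let $J$ be a set of at least $h$ states, and let $\mathcal X$ be a nonempty set of assignments on $J$. Without access to $f$, we can compute in $2^{O(k|J|)}$ time an integer $r\ge q^2\ln n$ and a list $\mathcal Z$ of assignments, each on $r$ states of $J$, such that:*

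*(a) $|\mathcal Z|\le(ce^{14\varepsilon})^r$;*

*(b) for every ranking $f$ satisfying Definition 1, at least an $\varepsilon/4$ fraction of the $x\in\mathcal X$ have $F(x)\le\max_{z\in\mathcal Z}F(z)$.*

The idea is easiest to see when $\mathcal X$ contains all assignments on $J$. On average, $O_i(x)$ then contains a fraction at least $\theta$ of the actions. So a random assignment on a few random states, $r$ in number, satisfies the hypothesis of Lemma 4 with probability about $\theta^r$ or more. There are few possibilities for the sets $O_i(x)$, and hence about $\theta^{-r}$ assignments serve for all of them. For general $\mathcal X$, we first find states on which it resembles a mixture of product distributions.

*Proof.* Let $X$ be uniform on $\mathcal X$, and write $X_K$ for its restriction to a set $K$. We use standard properties of entropy $H$ and mutual information $I$, with natural logarithms [Cover and Thomas, 2006].

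*Step 1: choosing two sets of states.* For $1\le u\le|J|$, let $H_u$ be the average of $H(X_i\mid X_K)$ over sets $K\subset J$ of size $u-1$ and states $i\in J\setminus K$. Put $\bar H_u=(H_1+\dots+H_u)/u$. Conditioning cannot increase entropy, so both sequences are non-increasing, and both lie in $[0,\ln k]$. By the chain rule, $u\bar H_u$ is the average entropy of $X$ on a set of $u$ states.

Put $\eta=\varepsilon^3/32$, so that $\ln k/G\le\eta$. By telescoping, some $m\in\{m_0,4m_0,\dots,4^{G-1}m_0\}$ satisfies $\bar H_m-\bar H_{4m}\le\eta$.

Choose disjoint sets $W,U\subset J$ of size $m$ uniformly at random. The average of $I(X_W;X_U)/m$ is $2(\bar H_m-\bar H_{2m})\le2\eta$. For $i$ uniform in $U$, the average of $I(X_i;X_{U\setminus i}\mid X_W)$ is $H_{m+1}-H_{2m}$. This is also at most $2\eta$, because $H_{m+1}\le\bar H_m$ and

$$H_{2m}\ \ge\ \frac1{2m}\sum_{u=2m+1}^{4m}H_u\ =\ 2\bar H_{4m}-\bar H_{2m}\ \ge\ \bar H_m-2\eta .$$

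Hence some fixed $W$ and $U$ satisfy

$$\frac1m I(X_W;X_U)+\frac1m\sum_{i\in U}I(X_i;X_{U\setminus i}\mid X_W)\le\frac{\varepsilon^3}8.\tag{2}$$

Set $r=\varepsilon m$, an integer that is at least $q^2\ln n$. Write $Y=X_W$. Let $\mu_i^y$ be the law of $X_i$ given $Y=y$, and let $\nu_i$ be its law given $Y$ and $X_{U\setminus i}$. Define

$$L(y,x)=\frac{\Pr[Y=y\mid X_U=x]}{\Pr[Y=y]},\qquad L=L(Y,X_U).$$

We claim that

$$\frac1m\sum_{i\in U}\mathbb E\,\|\nu_i-\mu_i^Y\|_{\rm TV}\le\varepsilon
\qquad\text{and}\qquad
\Pr[L>2^{\varepsilon r}]\le\frac\varepsilon2.\tag{3}$$

The $i$-th term of the sum in (2) is the expected relative entropy of $\nu_i$ with respect to $\mu_i^Y$. Pinsker's inequality bounds total variation distance by the square root of half the relative entropy. With Jensen's inequality, it bounds the first quantity in (3) by $\sqrt{\varepsilon^3/16}\le\varepsilon$.

For the second, (2) gives $\mathbb E\ln L=I(Y;X_U)\le\varepsilon^3m/8$. Since $m\ge8q^3$, we also have

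$$\mathbb E\max(0,-\ln L)\le\mathbb E[1/L]\le1\le\varepsilon^3m/8 .$$

Thus $\mathbb E\max(0,\ln L)\le\varepsilon^3m/4$. Markov's inequality at the threshold $\varepsilon^2m\ln2$ gives a probability of at most $\varepsilon/(4\ln2)\le\varepsilon/2$.

The algorithm searches all triples $(m,W,U)$ of the above form, and takes the first that satisfies (3). From here on we use only (3).

*Step 2: building the list.* Define a random assignment $\zeta$ as follows. Draw $y$ from the law of $Y$, and draw $r$ distinct states uniformly from $U$. At each chosen state $i$, independently draw an action from $\mu_i^y$.

A *box* is a tuple $(O_i)_{i\in U}$ with $O_i\subseteq A_i$. There are at most $2^{km}$ boxes. An assignment $z$ *hits* a box if $z(i)\in O_i$ wherever $z$ is defined. Call a box *heavy* if $\zeta$ hits it with probability at least

$$p=\frac\varepsilon4\,2^{-\varepsilon r}(\theta-3\varepsilon)^r .$$

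By averaging, for any family of heavy boxes, some possible value of $\zeta$ hits at least a $p$ fraction of the family. Build $\mathcal Z$ by repeatedly adding the value that hits the most heavy boxes not yet hit. After $\lceil km/p\rceil$ additions, at most $2^{km}e^{-km}<1$ heavy boxes remain. So $\mathcal Z$ hits every heavy box, and

$$|\mathcal Z|\le 2km/p=8qkm\cdot2^{\varepsilon r}(\theta-3\varepsilon)^{-r}.$$

Here $8qkm\le n^4\le e^{\varepsilon r}$. Since $\theta>1/2$ and $\varepsilon\le1/12$, we have $\theta-3\varepsilon\ge\theta(1-6\varepsilon)\ge\theta e^{-12\varepsilon}$. This proves (a). Both steps enumerate only subsets, assignments and boxes on $J$, which gives the time bound.

*Step 3: many boxes are heavy.* Fix a ranking $f$. For a value $x$ of $X_U$, define

$$\sigma(y,x)=\frac1m\sum_{i\in U}\mu_i^y(O_i(x)).$$

Fix $i\in U$, and condition on $Y$ and $X_{U\setminus i}$. The values $F(X_U[i\to a])$ now put the actions $a\in A_i$ in a fixed strict order, and $X_i$ has law $\nu_i$. The conditional expectation of $\nu_i(O_i(X_U))$ is the probability that the second of two independent draws from $\nu_i$ ranks at least as high as the first. This probability is

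$$\frac12+\frac12\sum_a\nu_i(a)^2\ \ge\ \frac12+\frac1{2k}\ =\ \theta .$$

By (3), it follows that $\mathbb E\,\sigma(Y,X_U)\ge\theta-\varepsilon$. As $\sigma\le1$, we get $\Pr[\sigma(Y,X_U)\ge\theta-2\varepsilon]\ge\varepsilon$.

Call $(y,x)$ *good* if $\sigma(y,x)\ge\theta-2\varepsilon$ and $L(y,x)\le2^{\varepsilon r}$. By (3), the pair $(Y,X_U)$ is good with probability at least $\varepsilon/2$. Hence, with probability at least $\varepsilon/4$, $X_U$ takes a value $x$ for which

$$\Pr[(Y,x)\text{ is good}\mid X_U=x]\ge\varepsilon/4 .$$

Fix such an $x$. By the bound on $L$, the $y$ drawn in the definition of $\zeta$ makes $(y,x)$ good with probability at least $(\varepsilon/4)2^{-\varepsilon r}$. Given such a $y$, draw the $r$ states and their actions one at a time. At each draw, the sum of $\mu_i^y(O_i(x))$ over the states not yet chosen is at least

$$(\theta-2\varepsilon)m-r=(\theta-3\varepsilon)m.$$

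So each action drawn lies in its set $O_i(x)$ with conditional probability at least $\theta-3\varepsilon$.

The box $(O_i(x))_{i\in U}$ is therefore heavy, and some $z\in\mathcal Z$ hits it. Lemma 4 gives $F(z)\ge F(x)$. Since $F(X_U)\ge F(X)$, part (b) follows. □

### 4.2 The Algorithm

Let $\beta=\lceil\sqrt n\rceil$. Split the states into $\beta$ *blocks* of at most $\beta$ states each. A *pattern* is the restriction of a policy to a block. For each *level* $\ell\ge0$, set $M_\ell=2^\ell k^h$.

PCPI keeps one current policy, which is advanced by a recursive procedure $\text{Run}(\Gamma,\ell)$. Here $\Gamma$ is a subgrid that contains the current policy. Each call records the patterns of all policies visited during its lifetime, including its initial policy and those visited by nested calls. A call ends as soon as either of the following holds.

- It is *solved*: the current policy has no improving action in $\Gamma$.
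- It *overflows*: it has recorded $M_\ell$ distinct patterns on some block.

These conditions are tested when a call starts, and for all active calls after every switch. When a call ends, so do all calls nested in it.

**Level 0.** The call repeatedly makes the first available improving switch in $\Gamma$.

**Level $\ell\ge1$.** The call repeats the following *round*.

1. Execute $\text{Run}(\Gamma,\ell-1)$.
2. Take a block on which that call recorded $M_{\ell-1}$ patterns. Let $J$ be the set of states of this block that are free in $\Gamma$. Let $\mathcal X$ be the set of these patterns, restricted to $J$. Compute $r$ and $\mathcal Z$ by Lemma 6.
3. Surpass each $z\in\mathcal Z$ in turn, within $\Gamma$. Solve each subgrid $\Gamma'$ that this requires by $\text{Run}(\Gamma',\ell)$.

The round is well defined. If the call in step 1 ends solved, then so does its caller. So when step 2 is reached, that call has overflowed. Then $k^{|J|}\ge|\mathcal X|=M_{\ell-1}\ge k^h$, which gives $|J|\geq h$ as Lemma 6 requires.

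A call in step 3 has the same threshold as its caller, and records a subset of the caller's patterns. If it overflows, the caller ends too. Hence, whenever the caller continues, $\Gamma'$ has been solved.

PCPI is the call $\text{Run}(\Pi,\Lambda)$ with $\Lambda=\lceil\beta\log_2k\rceil$. Since $M_\Lambda>k^\beta$, this call cannot overflow. Every switch is improving, and every round makes a switch. Thus PCPI is a PI algorithm, and it ends at the best policy.

### 4.3 Complexity

**Lemma 7.** *A call at level $\ell\ge1$ starts at most $\rho=16q\beta$ rounds.*

*Proof.* Define $F$ with respect to the call's subgrid $\Gamma$. Consider a round that is followed by another, and let $\pi$ be the policy at which it ends. By Lemma 5, and because $f$ only increases, $f(\pi)\ge F(z)$ for every $z\in\mathcal Z$. By Lemma 6, at least $\varepsilon M_{\ell-1}/4$ patterns $x\in\mathcal X$ satisfy $F(x)\le f(\pi)$.

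Equality holds for at most one of them. Since $M_{\ell-1}\ge8q$, at least $\varepsilon M_{\ell-1}/8=M_\ell/(16q)$ of them satisfy $F(x)<f(\pi)$. Say that the round *retires* these patterns.

A retired pattern occurs neither in $\pi$ nor in any later policy of the call. Different rounds therefore retire disjoint sets of patterns, all of which the call has recorded. While it is active, the call has fewer than $\beta M_\ell$ recorded patterns. So fewer than $16q\beta$ rounds are followed by another. □

**Lemma 8.** *Under (1), PCPI takes at most*

$$c^n\exp\!\left(15n/q+O(n^{3/4}\log^3n)\right)$$

*iterations. Choosing each switch takes $2^{O(n^{3/4})}$ time.*

*Proof.* Put $\alpha=ce^{15\varepsilon}$. We show by induction on $d+\ell$ that a call at level $\ell$, on a subgrid with $d$ free states, makes at most

$$N(d,\ell)=k^{h\beta}(2\rho)^\ell\alpha^d$$

switches.

A call at level 0 records at most $k^h$ patterns per block. A policy is determined by its patterns, so the call visits at most $k^{h\beta}$ policies.

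Let $\ell\ge1$. Each subgrid solved in step 3 has $d-r$ free states. By Lemmas 5 and 6, the number of switches in one round is at most

$$N(d,\ell-1)+(ce^{14\varepsilon})^r(r+1)\bigl(N(d-r,\ell)+1\bigr)
\ \le\ N(d,\ell)\left(\frac1{2\rho}+2(r+1)e^{-\varepsilon r}\right).$$

We have $4\rho(r+1)=64q\beta(r+1)\le n^4\le e^{\varepsilon r}$. So a round makes at most $N(d,\ell)/\rho$ switches, and Lemma 7 completes the induction.

The bound on iterations follows from $N(n,\Lambda)$, because $h\beta\ln k=O(n^{3/4}\log^3n)$ and $\Lambda\ln(2\rho)=O(\sqrt n\log^2n)$.

At most $n+\Lambda+1$ calls are active at once, and each stores at most $\beta k^\beta$ patterns. A newly started call either ends immediately or descends to level 0 and makes a switch. Hence, between consecutive switches, at most one list is computed and at most one is scanned. This work takes $2^{O(k\beta)}\leq 2^{O(n^{3/4})}$ time. □

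We now choose $q$ and remove assumption (1).

**Theorem 9.** *Let $n,k\ge2$ and $\delta=\ln k/\ln n$. There is a deterministic switching rule that, from any initial policy, finds the best policy of any ranked grid with $n$ states and at most $k$ actions per state within*

$$\left(\frac{2k}{k+1}\right)^n\exp\!\left(O\!\left((\delta^{1/3}+\delta)\,n\right)\right)$$

*iterations. In particular, it finds an optimal policy of any such MDP, and the sink of any such AUSO. On MDPs, its running time is $\mathrm{poly}(n,k)$ times a bound of the same form.*

*Proof.* Let $\delta_0=1/(180\cdot12^3)$.

If $\delta\le\delta_0$, run PCPI with $q=\lfloor(180\delta)^{-1/3}\rfloor$. Then $q\ge12$, condition (1) holds, and $1/q=O(\delta^{1/3})$. Since $\delta\ge\ln2/\ln n$, we also have $n^{3/4}\log^3n=O(\delta^{1/3}n)$. Lemma 8 gives both bounds.

Suppose $\delta>\delta_0$. If $n<2^{1/\delta_0}$, any rule will do, since $k^n=e^{\delta n\ln n}=e^{O(\delta n)}$.

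Otherwise let $k_0=\lfloor n^{\delta_0}\rfloor\ge2$. Then $\ln k_0\ge\frac12\delta_0\ln n$, so $k\le k_0^j$ for $j=\lceil2\delta/\delta_0\rceil=O(\delta)$. We apply the template of Gupta and Kalyanakrishnan [2017] with $k_0$ groups in place of two. Split each action set into at most $k_0$ groups of at most $k_0^{j-1}$ actions. Run PCPI on the cells, and solve each cell recursively.

By the first case, each of the $j$ nested layers contributes a factor of $e^{O(n)}$. The total is $e^{O(\delta n)}$ iterations, each taking $\text{poly}(n,k)\cdot2^{O(n^{3/4})}$ time. □

The entries in Table 1 follow, since $\delta=o(1)$ when $k=n^{o(1)}$, and $\delta=O(1)$ when $k=n^{O(1)}$. For fixed $k$, the work per iteration can also be made polynomial.

**Corollary 10.** *Fix $k\ge2$ and $\lambda>2k/(k+1)$. There is a deterministic PI algorithm that takes $O_{k,\lambda}(\lambda^n)$ iterations on every $n$-state, $k$-action MDP, with $\mathrm{poly}(n)$ time per iteration.*

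*Proof.* By Theorem 9, there is a constant $b$ such that some rule visits at most $\lambda^b$ policies on every ranked grid with $b$ states. Split the states into $\lceil n/b\rceil$ batches of size $b$, padding the last with single-action states. Nest this rule over the batches: the cells are the assignments on the first batch, and each cell is solved recursively. At most $\lambda^{n+b}$ policies are visited, and each layer works on a grid of constant size. □

For example, we obtain $O(1.3334^n)$ iterations for $k=2$, $O(1.5001^n)$ for $k=3$, and $o(2^n)$ for every fixed $k$.

## 5 Conclusion

We have lowered the base of the strong worst-case bound for deterministic PI from $k^{0.7207}$ to $2k/(k+1)$. The new base is also smaller than that of the generalised Fibonacci Seesaw for every $k\ge2$. Our analysis relies on acyclicity, so unlike the Seesaw it does not extend to Unique Sink Orientations with cycles.

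The improvement is asymptotic. Condition (1) requires an astronomically large $n$, and we make no claim of practical speed. The bound also remains exponential. PCPI chooses each list before solving any of its subproblems, and a rule that adapts the list to their outcomes might achieve a smaller base. We leave open whether a deterministic PI rule that sees only improving actions can be subexponential on all AUSOs.

## References

[Austin, 2020] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56(3), 2020. arXiv:1809.10272.

[Barba *et al.*, 2016] L. Barba, M. Milatz, J. Nummenpalo, and A. Thomas. Deterministic algorithms for unique sink orientations of grids. In *Proc. COCOON*, pages 357–369, 2016.

[Chan, 2018] T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Transactions on Algorithms*, 14(3), 2018.

[Cover and Thomas, 2006] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

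[Gärtner *et al.*, 2008] B. Gärtner, W. D. Morris Jr., and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51(2):200–235, 2008.

[Gupta and Kalyanakrishnan, 2017] A. Gupta and S. Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proc. IJCAI*, 2017.

[Howard, 1960] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalai, 1992] G. Kalai. A subexponential randomized simplex algorithm. In *Proc. STOC*, pages 475–482, 1992.

[Kalyanakrishnan *et al.*, 2016] S. Kalyanakrishnan, U. Mall, and R. Goyal. Batch-switching policy iteration. In *Proc. IJCAI*, pages 3147–3153, 2016.

[Linial *et al.*, 1997] N. Linial, M. Luby, M. Saks, and D. Zuckerman. Efficient construction of a small hitting set for combinatorial rectangles in high dimension. *Combinatorica*, 17(2):215–234, 1997.

[Mansour and Singh, 1999] Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proc. UAI*, pages 401–408, 1999.

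[Matoušek *et al.*, 1996] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16(4/5):498–516, 1996.

[Montanari, 2008] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

[Post and Ye, 2013] I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. In *Proc. SODA*, pages 1465–1473, 2013.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, 2012.

[Szabó and Welzl, 2001] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proc. FOCS*, pages 547–555, 2001.

[Ye, 2011] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603, 2011.

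[Zhong and Ye, 2026] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

[Zwick, 2026] U. Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
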